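\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\p}{\partial}
\newcommand{\nn}{{\bm n}}
\newcommand{\ttt}{{\bm t}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Global bifurcation to arbitrarily long fingers in a modified Hele-Shaw problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steady states of free boundary models of growth with surface tension are usually known rigorously only near a disk, and fingering patterns are left to computation. In this paper, we prove that such patterns exist for the modified Hele-Shaw problem of Zhao, Hao and Hu. Let $n\ge2$, and let $R_S\sin(\pi/n)$ exceed an absolute constant. We show that the $n$-fold symmetry-breaking bifurcation from the disk of radius $R_S$ continues to a global curve of smooth steady states with $n$ fingers whose length tends to infinity. Along this curve the inradius is fixed, and the curvature and the parameters stay bounded. In the limit we obtain stationary stars with $n$ infinite arms and stationary semi-infinite fingers. For fingers of the shape considered, the condition on $R_S$ is sharp up to the constant. The proof rests on a maximum principle which preserves the monotonicity of the curvature along the branch.
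\end{abstract}
\maketitle

\section{Introduction}

Free boundary problems with surface tension describe the shapes of drops, cell colonies and tumors. Their prototype is the Hele-Shaw problem, in which the formation of fingers has been studied since the work of Saffman and Taylor \cite{ST}. When sources and sinks are added, growth can balance surface tension, and steady states other than the disk appear. For tumor models they were constructed by Friedman and Reitich \cite{FR} and in many later works, e.g., \cite{BF,EM}. The type of these bifurcations was recently determined by Zhao and Shi \cite{ZS}. All these solutions are small perturbations of a radial one. What is known farther along the branches comes from numerical continuation \cite{HHH}.

Zhao, Hao and Hu \cite{ZHH} introduced a modified Hele-Shaw problem as a model case for the study of the global solution structure. They found a sequence of bifurcation points on the radial branch, and they used a neural network to compute patterns with two and four fingers that no theorem accounts for. Their approximation theorem starts from an exact solution, so it does not decide whether fingered solutions exist. Global branches are known for some related capillary problems. Ehrnstr\"om, Escher and Matioc \cite{EEM} described periodic fingers for the Muskat problem, where the steady equation reduces to an ODE, and Moon and Wu \cite{MW} obtained global curves of rotating drops. For the problem of \cite{ZHH} there are two difficulties:
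\begin{itemize}
\item[1)] global bifurcation theory only gives a list of alternatives, and the nodal arguments which decide among them for gravity water waves \cite{BT,CS} do not carry over to a boundary condition containing the curvature;
\item[2)] the tip of a long finger is not close to any known explicit solution, so there is nothing to perturb.
\end{itemize}

In this paper, we overcome both difficulties and prove that steady states with any number $n\ge2$ of arbitrarily long fingers exist and are connected to the disk. The precise statements are Theorems \ref{main1} and \ref{main2}. As far as we know, this is the first such result for a Hele-Shaw or tumor growth model with surface tension. The nodal property that we use concerns the curvature. At each boundary point we differentiate the solution along the rotation about the center of the osculating circle, and we apply Hopf's lemma. The main remaining task is to show that the fingers never develop a neck.

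Some ingredients have precedents. Kawohl \cite{K} related monotone curvature to the extrema of the boundary gradient in the Dirichlet torsion problem. Our Lemma \ref{grad} uses a boundary computation of the kind made by Li, Wei and Yao \cite{LWY} for the Robin torsion function. The use of functions of the distance to the boundary as test functions is familiar from the work of Payne and Weinberger \cite{PW}. The scaling in Section \ref{s51} is the usual long-wave scaling for solitary waves.

\section{The free boundary problem and the main results}
\subsection{The model problem}
In the model of \cite{ZHH}, a planar domain moves with normal velocity $\beta-\p\sigma/\p\nn$, where $\Delta\sigma=\sigma$ in the domain and $\sigma=\mu+\kappa$ on its boundary. Here $\nn$ is the outward normal, $\kappa$ is the curvature (positive for a disk), and $\mu,\beta>0$. The steady states satisfy
\begin{equation}\label{model}
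\left\{\begin{array}{ll}
\Delta\sigma=\sigma \quad&\text{in }\Omega,\\
\sigma=\mu+\kappa &\text{on }\p\Omega,\\
\p_\nn\sigma=\beta &\text{on }\p\Omega.
\end{array}\right.
\end{equation}
Let $w$ be the solution of
\begin{equation}\label{w}
\Delta w=w\ \text{ in }\Omega,\qquad \p_\nn w=1\ \text{ on }\p\Omega .
\end{equation}
Then $\sigma=\beta w$, and \eqref{model} is equivalent to
\begin{equation}\label{eq}
\kappa=\beta w-\mu\quad\text{on }\p\Omega .
\end{equation}
By the Schauder estimates and bootstrapping, every $C^{2+a}$ solution is smooth; we fix $a\in(0,1)$.

The disk of radius $R_S$ is a solution when $\beta=(\mu+1/R_S)I_1(R_S)/I_0(R_S)$, where $I_j$ are the modified Bessel functions. With $\nu_j=I_j'(R_S)/I_j(R_S)$, the bifurcation values found in \cite[Section 2.2]{ZHH} are
\begin{equation}\label{bif}
\beta_j=\frac{j^2-1}{R_S^2}\,\frac{\nu_j}{\nu_j-\nu_1},\qquad
\mu_j=\beta_j\frac{I_0(R_S)}{I_1(R_S)}-\frac1{R_S},\qquad j\ge2 .
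\end{equation}
It is shown there that $\nu_j>\nu_1$ and $0<\mu_2<\mu_3<\cdots$.

\subsection{Monotone solutions}
Fix $n\ge2$ and put $\alpha=\pi/n$. We consider domains $\Omega=\{r<R(\theta)\}$, where $R>0$ is even and $2\alpha$-periodic, and $R(\alpha)=R_S$. The sector $\Sigma=\Omega\cap\{0<\theta<\alpha\}$ is bounded by two segments $T_0$, $T_\alpha$ and an arc $\Gamma$. We parametrize $\Gamma$ by arc length,
\[
\gamma(s)=(x(s),y(s)),\qquad 0\le s\le\ell,
\]
from the \emph{tip} $\gamma(0)=(R(0),0)$ to the \emph{valley} $\gamma(\ell)$. A prime denotes $\dif/\dif s$, and $w(s)$ means $w(\gamma(s))$. Write
\[
\nn=(\cos\phi,\sin\phi),\qquad \ttt=\gamma'=(-\sin\phi,\cos\phi),\qquad \kappa=\phi',
\]
with $\phi(0)=0$ and $\phi(\ell)=\alpha$. The half-width of the finger at $\gamma(s)$ is $y(s)$. At the valley it equals
\[
H\triangleq R_S\sin(\pi/n)\le\ell .
\]
We call a solution of \eqref{eq} \emph{monotone} if $\beta>0$, $\Omega$ is not a disk, and
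\begin{equation}\label{mono}
\kappa'\le0,\qquad \phi\le\frac\pi2,\qquad w_y\ge0\qquad\text{on }\Gamma .
\end{equation}
The second inequality says that the fingers have no necks. The third follows from the first two in the cases that we need, by Lemma \ref{grad}.

\subsection{Global bifurcation results}
Since there are two parameters, one must choose a condition to single out a curve of solutions. In \cite{ZHH}, $\beta$ is tied to $\mu$ by the relation that holds for the disk. We keep the inradius fixed instead.

\begin{thm}\label{main1}
There are absolute constants $H_0$ and $C$ with the following property. If $n\ge2$ and $R_S\sin(\pi/n)\ge H_0$, there is a continuous curve $t\mapsto(R_t,\mu(t),\beta(t))\in C^{2+a}\times\mathbb R^2$, $t\ge0$, of smooth solutions of \eqref{model} such that
\begin{itemize}
\item[(1)] it starts from the disk of radius $R_S$ at $(\mu_n,\beta_n)$, in the direction $1+\cos(n\theta)$;
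\item[(2)] for $t>0$ the solution is monotone, $\min R_t=R_S$, and in the interior of $\Gamma$ we have $\kappa'<0$, $\dif R_t/\dif\theta<0$ and $0<\phi<\pi/2$;
\item[(3)] $1/2\le\beta(t)\le C$, $0<\mu(t)\le C$ and $|\kappa|\le C$;
\item[(4)] $\max R_t\to\infty$ as $t\to\infty$.
\end{itemize}
In particular, for every $L>0$ there is a steady state with exactly $n$ fingers, inradius $R_S$ and circumradius $R_S+L$.
\end{thm}

\begin{thm}\label{main2}
There is an absolute constant $H_1>0$ with the following property. Fix $n\ge2$ and $R_S>0$, and consider monotone solutions $\Omega_j$ with $R_j(0)\to\infty$. Along a subsequence their parameters converge to $(\mu,\beta)$, where
\[
\tfrac12\le\beta<2,\qquad \mu=\beta\coth h,\qquad H_1\le h\le R_S\sin(\pi/n),
\]
and the half-width of the fingers tends to $h$:
\begin{equation}\label{width}
\lim_{L\to\infty}\ \limsup_{j\to\infty}\ \sup_{L\le s\le\ell_j-L}|y_j(s)-h|=0 .
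\end{equation}
The domains $\Omega_j$ converge locally smoothly to a star with $n$ infinite arms, and $\Omega_j-\gamma_j(0)$ converge to a convex semi-infinite finger. Both limits solve \eqref{model} with bounded $\sigma$, and their ends are asymptotic to strips of width $2h$. If $n=2$, the star is a strip and $h=R_S$.
\end{thm}

\begin{rem}
If $R_S\sin(\pi/n)<H_1$, Theorem \ref{main2} shows that monotone fingers have bounded length. Thus the hypothesis of Theorem \ref{main1} is sharp up to the constant. The case $n=2$ of the two theorems gives a stationary semi-infinite finger of every half-width $h\ge H_0$.
\end{rem}

\section{Monotonicity of the curvature}
In this section $\Omega$ is a solution with $\beta>0$ which is not a disk and satisfies the first two inequalities in \eqref{mono}. We put
\[
g=-w'=-\kappa'/\beta .
\]
Then $g\ge0$, $g\not\equiv0$, and $g(0)=g(\ell)=0$ by symmetry.

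\subsection{Normal coordinates}
Since $\phi$ is concave, we have $\phi>0$ on $(0,\ell]$, $\kappa(0)>0$, $x'<0\le y'$ on $(0,\ell]$, and
\begin{equation}\label{kdecay}
-\frac{\pi}{2(\ell-s)}\le\kappa(s)\le\frac{\pi}{2s}.
\end{equation}
Integrating $(\kappa(p)-\kappa)\cos\phi$ from $p$ to $s$ gives
\begin{equation}\label{concave}
\sin\phi(p)+\kappa(p)\big(y(s)-y(p)\big)\ge\sin\phi(s)\qquad\text{for }p,s\in[0,\ell].
\end{equation}
The inward normal at $\gamma(s)$ meets the $x$-axis at $(\xi(s),0)$, after a distance $D=y/\sin\phi$. Taking $s=0$ in \eqref{concave}, we find $\kappa D\le1$. Moreover,
\begin{equation}\label{D}
D'=(1-\kappa D)\cot\phi\ge0,\qquad \xi'=-\frac{1-\kappa D}{\sin\phi}\le0,
\end{equation}
with $D(0)=1/\kappa(0)$, $D(\ell)=R_S$ and $\xi(\ell)=0$. Hence $\xi\ge0$, and
\begin{equation}\label{star}
\gamma\cdot\nn=\xi\cos\phi+D\ge1/\kappa(0),\qquad \gamma\cdot\ttt=-\xi\sin\phi\le0 .
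\end{equation}

\begin{lem}\label{coord}
The map $(s,\zeta)\mapsto\gamma(s)-\zeta\nn(s)$ is a diffeomorphism from $\{0<s<\ell,\ 0<\zeta<D(s)\}$ onto $\Sigma$, with Jacobian $1-\kappa\zeta$. The coordinate $\zeta$ is the distance to $\p\Omega$.
\end{lem}
\begin{proof}
The open segment from $\gamma(s)$ to $(\xi(s),0)$ lies in $\{0<\theta<\alpha\}$. Its points have smaller $y$ and no larger $x$ than $\gamma(s)$, so it does not meet $\Gamma$. It therefore lies in $\Sigma$.

Conversely, let $z\in\Sigma$. The function $|z-\gamma(s)|^2$ has negative derivative at $0$ and positive derivative at $\ell$. At a critical point, $z=\gamma-\zeta\nn$ with $\zeta<D$. Also $\zeta>0$, since $cz\in\Gamma$ for some $c>1$ and no point of $\Gamma$ exceeds another in both coordinates. The second derivative there is $2(1-\kappa\zeta)>0$. Thus there is exactly one critical point. By symmetry it gives the point of $\p\Omega$ nearest to $z$.
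\end{proof}

\subsection{The direction of the gradient}
On $\Gamma$ we have $\nabla w=\nn-g\ttt$. Differentiating this, we find the components of the Hessian:
\begin{equation}\label{hess}
w_{\nn\ttt}=\kappa g,\qquad w_{\ttt\ttt}=\kappa-g',\qquad w_{\nn\nn}=w-\kappa+g' .
\end{equation}
Let $X$ be an infinitesimal rigid motion and $b=X\cdot\nn$. Then $X\cdot\nabla w$ solves $\Delta u=u$, and \eqref{hess} yields
\begin{equation}\label{killing}
\p_\nn(X\cdot\nabla w)=(w-\kappa)b+(gb)'\quad\text{on }\Gamma .
\end{equation}
We also note that $w>0$ by the maximum principle.

\begin{lem}\label{grad}
We have $w_x\ge0$ in $\Sigma$ and $w_r\ge0$ on $T_0\cup T_\alpha$. If in addition
\begin{equation}\label{cond}
w+\kappa(1+g^2)>0\quad\text{on }\Gamma,
\end{equation}
then $w_y\ge0$ on $\Gamma$, so that the solution is monotone.
\end{lem}
\begin{proof}
For a constant vector $e$, put $U=e\cdot\nabla w$. On $\Gamma$ write $e=e_n\nn+e_t\ttt$, so that $U=e_n-ge_t$. At a point where $U'=0$ and $e_t\ne0$, we have $w_{\ttt\ttt}=-\kappa ge_n/e_t$, and hence
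\begin{equation}\label{dnU}
\p_\nn U=e_nw+\kappa g\,\frac{e_n^2+e_t^2}{e_t}.
\end{equation}

First take $e=(\cos\alpha,\sin\alpha)$. Then $U\ge0$ at the ends of $\Gamma$. At an interior point of $\Gamma$ with $U<0$, we have $e_n=\cos(\alpha-\phi)>0$ and so $e_t=\sin(\alpha-\phi)>0$. Thus $\phi<\alpha$, which forces $\kappa>0$. By \eqref{dnU}, such a point cannot be a minimum of $U$ over $\overline\Sigma$. Since $U$ is even across $T_\alpha$, a negative minimum of $U$ must lie on $T_0$, where $U=w_x\cos\alpha$. Similarly, $w_x=\cos\phi+g\sin\phi\ge0$ on $\Gamma$ and $w_x$ is even across $T_0$. So a negative minimum of $w_x$ must lie on $T_\alpha$, where $w_x=U\cos\alpha$. As $0\le\cos\alpha<1$, both functions are nonnegative. This proves the first statement.

Now assume \eqref{cond}, and suppose that $w_y=\sin\phi-g\cos\phi$ is negative somewhere on $\Gamma$. Wherever $w_y\le0$ on $\Gamma$, we have $w_x>0$. Hence there is $\tau>0$ such that $U=\tau w_x+w_y$ is nonnegative on $\Gamma$ and vanishes at an interior point of $\Gamma$. By the first statement, $U\ge0$ on $\p\Sigma$, and therefore in $\Sigma$. At the zero we have $U'=0$, $\p_\nn U\le0$ and $ge_t=e_n=\tau\cos\phi+\sin\phi>0$. But \eqref{dnU} gives $\p_\nn U=e_n(w+\kappa(1+g^2))>0$.
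\end{proof}

\subsection{Strict monotonicity}
Let $J$ be the rotation by $\pi/2$. For $p\in[0,\ell]$, define
\[
X_p(z)=\ttt(p)+\kappa(p)J(z-\gamma(p)),\qquad \Psi_p=-X_p\cdot\nabla w,\qquad B_p(s)=-X_p(\gamma(s))\cdot\nn(s).
\]
The field $X_p$ generates the rigid motions which preserve the osculating circle at $\gamma(p)$. Since $\p_pX_p(z)=\kappa'(p)J(z-\gamma(p))$ and $B_s(s)=0$, we have
\begin{equation}\label{B}
B_p(s)=\beta\int_p^s g(q)\,\big(\gamma(s)-\gamma(q)\big)\cdot\ttt(s)\dif q\ \ge0 .
\end{equation}
The sign holds because any two tangent vectors of $\Gamma$ make an angle of at most $\pi/2$. In particular $B_p(p)=B_p'(p)=0$. Using \eqref{killing}, we get
\begin{equation}\label{atp}
\Psi_p=g(p)\quad\text{and}\quad\p_\nn\Psi_p=0\qquad\text{at }\gamma(p).
\end{equation}

\begin{lem}\label{nodal}
For a monotone solution, $\Psi_p\ge g$ on $\Gamma$ and $\Psi_p>0$ in $\Sigma$ for all $p\in[0,\ell]$. Moreover,
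\begin{equation}\label{strict}
\kappa'<0\ \text{ on }(0,\ell),\qquad \kappa''(0)<0<\kappa''(\ell).
\end{equation}
\end{lem}
\begin{proof}
On $\Gamma$ we have $\sin\phi\,\nabla w=w_y\nn+g\,(1,0)$. Hence, by \eqref{B} and \eqref{concave},
\[
\sin\phi\,\Psi_p=w_yB_p+g\big[\sin\phi(p)+\kappa(p)(y-y(p))\big]\ge g\sin\phi .
\]
On each straight side, $\nabla w$ is radial and the radial component of $X_p$ is constant. So $\Psi_p=B_p(0)w_r\ge0$ on $T_0$, and $\Psi_p=B_p(\ell)w_r\ge0$ on $T_\alpha$. The strong maximum principle gives $\Psi_p>0$ in $\Sigma$. For $0<p<\ell$, Hopf's lemma and \eqref{atp} now imply $g(p)>0$.

Let $p=0$ or $p=\ell$, and suppose that $g'(p)=0$. The function $\Psi_p$ vanishes on the straight side ending at $\gamma(p)$. Thus $\p_\nn\Psi_p$ and $\p_{\nn\nn}\Psi_p$ vanish at $\gamma(p)$, and so does $\p_{\ttt\ttt}\Psi_p$, by the equation. On $\Gamma$ we have $\Psi_p=B_p+gX_p\cdot\ttt$, so $\p_\ttt\Psi_p=g'(p)=0$ at $\gamma(p)$. Finally, $\p_\nn\Psi_p=(w-\kappa)B_p+(gB_p)'$ has zero derivative at $p$, so the mixed second derivative vanishes too. This contradicts Serrin's lemma at the right-angled corner $\gamma(p)$ (Lemma \ref{serrin} in the Appendix). Hence $g'(0)>0>g'(\ell)$.
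\end{proof}

\section{A priori estimates}
From now on all solutions in Sections 4 and 5 are monotone. No constant depends on $n$ or $\ell$.

\subsection{Preliminary estimates}
\begin{lem}\label{comp}
We have $\beta\ge1/2$, $\mu>0$, and
\begin{equation}\label{bounds}
\lambda^{-1}e^{-\lambda\zeta}\le w\le1+2\kappa(0)\ \text{ in }\Omega,\qquad\text{where }\lambda^{-1}=\frac{\kappa(\ell)}2+\sqrt{1+\frac{\kappa(\ell)^2}4}.
\end{equation}
\end{lem}
\begin{proof}
For a function $F(\zeta)$, we have $\Delta F=F_{\zeta\zeta}-\frac{\kappa}{1-\kappa\zeta}F_\zeta$ in $\Sigma$. If $F_\zeta\le0$, the outward derivative of $F$ on $T_0\cup T_\alpha$ is nonpositive, and it vanishes where $\zeta<D(0)$. We use the comparison principle for the Neumann problem in $\Sigma$.

Since $\kappa/(1-\kappa\zeta)\ge\kappa(\ell)$ and $\lambda^2+\kappa(\ell)\lambda=1$, the function $\lambda^{-1}e^{-\lambda\zeta}$ is a subsolution. Next let
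\[
F_k(\zeta)=\frac{I_0((1/k-\zeta)_+)}{I_1(1/k)},\qquad W(k)=F_k(0)=2k+\frac{I_2(1/k)}{I_1(1/k)} .
\]
The function $F_{\kappa(0)}$ is a weak supersolution, as it is $C^1$ and constant for $\zeta\ge D(0)$. If $\kappa(\ell)>0$, then $F_{\kappa(\ell)}$ is a subsolution, as $\zeta\le D(\ell)\le1/\kappa(\ell)$. The ratio $I_2/I_1$ is increasing with values in $(0,1)$. This proves \eqref{bounds}.

If $\kappa(\ell)>0$, then $w(0)-w(\ell)\le W(\kappa(0))-W(\kappa(\ell))\le2(\kappa(0)-\kappa(\ell))$. If $\kappa(\ell)\le0$, the same bound follows from \eqref{bounds}, which gives $w(\ell)\ge1+\kappa(\ell)/2$. By \eqref{eq}, $\beta\ge1/2$. Finally, $w(\ell)>2\kappa(\ell)$ in both cases, so $\mu=\beta w(\ell)-\kappa(\ell)>0$.
\end{proof}

\begin{lem}\label{betabd}
If $0<h_1\le1$ and $H\ge h_1$, then $\beta\le C(h_1)$.
\end{lem}
\begin{proof}
The constants in this proof depend only on $h_1$. On $[\ell-h_1/2,\ell-h_1/4]$ we have $D\ge y\ge h_1/2$, and $|\kappa|\le C$ by \eqref{kdecay}. Choose a subinterval $I$ of a fixed small length, so that $\ttt(s)\cdot\ttt(p)\ge1/2$ and $X_p(\gamma(s))\cdot\ttt(s)\ge0$ for $p,s\in I$. By Lemma \ref{coord}, there is a domain $O\subset\Sigma$ with $\gamma(I)\subset\p O$, whose size and $C^{1,1}$ character are controlled by $h_1$.

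Fix a smooth function $\chi\ge0$, $\chi\not\equiv0$, supported in the middle third of $I$. Let $\Phi$ solve $\Delta\Phi=\Phi$ in $O$, with $\Phi=\chi$ on $\gamma(I)$ and $\Phi=0$ on the rest of $\p O$. Then $|\nabla\Phi|\le C$. By Lemma \ref{nodal}, $\tau=\min_{\{\chi>0\}}g/\chi$ is positive and is attained at some $p$. The function $v=\Psi_p-\tau\Phi$ is nonnegative on $\p O$, hence in $O$. By \eqref{atp}, it satisfies $v=0$ and $|\p_\nn v|\le C\tau$ at $\gamma(p)$.

The Poisson kernel of $\Delta-1$ in $O$ at a fixed interior point is bounded below, by Hopf's lemma. Harnack's inequality and Hopf's lemma therefore give $|\p_\nn v(\gamma(p))|\ge c\int_{\p O}v$. Thus $\int_I\Psi_p\le C\tau$. On the other hand, on $I$ we have, by \eqref{B},
\[
\Psi_p\ge B_p\ge\frac{\beta\tau}2\int_p^s(s-q)\chi(q)\dif q .
\]
The right-hand side has integral at least $c\beta\tau$ over $I$. Hence $\beta\le C$.
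\end{proof}

\begin{lem}\label{kbd}
For each $b>0$ there is $K(b)$ such that $\beta\le b$ and $\ell\ge1/b$ imply $\kappa(0)\le K(b)$.
\end{lem}
\begin{proof}
Suppose that $\Lambda=\kappa(0)\to\infty$ along a sequence. By \eqref{bounds}, $w\le C\Lambda$. Hence $\mu\le C\Lambda$ and $\kappa\ge-\mu\ge-C\Lambda$. Dilate $\Omega$ about the tip by the factor $\Lambda$, and put $\tilde w=w/\Lambda$. Then
\[
\Delta\tilde w=\Lambda^{-2}\tilde w,\qquad\p_\nn\tilde w=\Lambda^{-2},\qquad\tilde\kappa=\beta\tilde w-\mu/\Lambda .
\]
Here $\tilde w$ and $\tilde\kappa$ are bounded, and normal coordinates are valid up to depth $1$. The $W^{2,p}$ and Schauder estimates give a locally smooth limit. It is harmonic, has zero Neumann data, and attains its maximum at the tip. By Hopf's lemma it is constant, so $\tilde\kappa\to1$ locally uniformly. Since $\Lambda\ell\to\infty$, this contradicts $\phi\le\pi/2$.
\end{proof}

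We combine these lemmas with elliptic regularity and the mean value bound $w\le\max w/I_0(\zeta)$. For $H\ge h_1$, we obtain
\begin{equation}\label{unif}
\beta+\mu\le C,\qquad D\ge1/C,\qquad |\kappa^{(j)}|\le C_j,\qquad|\nabla^jw|\le C_je^{-\zeta/2}\quad(j\ge0),
\end{equation}
with constants depending only on $h_1$ and $j$. We shall often take limits after a rigid motion which brings a chosen boundary point to the origin, passing to subsequences without comment. By \eqref{unif}, the boundary and $w$ then converge locally smoothly, and the limit is a bounded solution of \eqref{w} and \eqref{eq}. Bounded solutions of \eqref{w} are unique in a half-plane and in a strip $\{|y|<h\}$. They are $e^{-\zeta}$ and $\cosh y/\sinh h$, respectively.

\subsection{A boundary layer identity}
Let $\delta=\mu/\beta-1$, so that $w=1+\delta+\kappa/\beta$ on $\Gamma$. In the coordinates $(s,\zeta)$, write $w_\ttt=\nabla w\cdot\ttt(s)$ and define
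\[
M=\int_0^Dwe^{-\zeta}\dif\zeta,\qquad N=-\int_0^Dw_\ttt e^{-\zeta}\dif\zeta,\qquad E=w(\xi,0)e^{-D}(1-\kappa D).
\]
On the normal segment at $s$ we have $\Psi_s=-(1-\kappa\zeta)w_\ttt$. Hence $N\ge0$. Also $N(0)=N(\ell)=0$ by symmetry, and $0\le E\le Ce^{-D/2}$.

The vector field $e^{-\zeta}(\nabla w-w\nn)$ has divergence $-\kappa we^{-\zeta}/(1-\kappa\zeta)$. We apply the divergence theorem between two normal segments and use \eqref{D} on $T_0$. This gives the first of the following identities; the second is a direct differentiation:
\begin{align}
N'&=\kappa\Big(M-\frac1\beta\Big)-\delta+E,\label{N}\\
M'&=-N-\kappa\int_0^D\zeta w_\ttt e^{-\zeta}\dif\zeta+w(\xi,0)e^{-D}D'.\label{M}
\end{align}
If $\kappa\to0$ and $D\to\infty$ on bounded intervals around a sequence of boundary points, the limit domain is a half-plane. At those points we then have
\begin{equation}\label{flat}
w\to1,\qquad M\to\tfrac12,\qquad N\to0 .
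\end{equation}

\begin{lem}\label{valley}
Along any sequence with $H\to\infty$, we have $\delta\to0$ and $\kappa(\ell)\to0$. In particular, \eqref{cond} holds when $H$ is large.
\end{lem}
\begin{proof}
By \eqref{kdecay} and $D\ge y\ge H-(\ell-s)$, we may apply \eqref{flat} at $s=\ell-H/2$. This gives $\delta\to0$.

By \eqref{kdecay}, $\limsup\kappa(\ell)\le0$. Suppose that $\kappa(\ell)\to k<0$, and take the limit at the valley. From \eqref{bounds} we get $1+k/\beta>1+k/2$, so $\beta>2$. The limit of $\Gamma$ is parametrized by $s\in(-\infty,0]$. On it $\kappa\le0$, $D=\infty$ and $N'=\kappa(M-1/\beta)$. As $s\to-\infty$, we have $\kappa\to0$, so $M\to1/2>1/\beta$ and $N\to0$. Thus $N'\le0$ near $-\infty$. Since $N\ge0$, it follows that $N=0$, and then $\kappa=0$, on a half-line.

On this straight part of the boundary, $w=\p_\nn w=1$. By unique continuation, $w=e^{\nn_0\cdot(z-z_0)}$ in the whole limit domain, for a unit vector $\nn_0$. Then $1=\p_\nn w\le w$ on the whole boundary. So $\kappa=\beta(w-1)\ge0$, which contradicts $k<0$.

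Finally, \eqref{cond} holds for large $H$ because $w\ge w(\ell)\to1$ on $\Gamma$, $\kappa\ge\kappa(\ell)\to0$, and $g$ is bounded.
\end{proof}

\section{Exclusion of necks}
In this section, we prove that the inequality $\phi\le\pi/2$ cannot degenerate when the valley is wide.

\begin{thm}\label{noneck}
There is an absolute constant $H_0\ge1$ such that every monotone solution with $H\ge H_0$ satisfies \eqref{cond}, as well as $\max\phi<\pi/2$ if $n\ge3$, and $\kappa(\ell)>0$ if $n=2$.
\end{thm}

Suppose that the theorem is false. By Lemma \ref{valley}, there is a sequence of monotone solutions with $H\to\infty$, and with points $s_0\in(0,\ell]$ such that
\begin{equation}\label{touch}
\phi(s_0)=\frac\pi2,\qquad\kappa(s_0)=0 .
\end{equation}
If $n=2$, we take $s_0=\ell$. We may assume that either $n=2$ or $n\ge3$ throughout, and that $\beta$ and $\kappa(0)$ converge. We reach a contradiction in three steps.

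\subsection{The tip does not flatten}\label{s51}
We claim that $\lim\kappa(0)>0$. Otherwise $A\triangleq\kappa(0)-\kappa(\ell)\to0$ by Lemma \ref{valley}. Since $\kappa(\ell)\le0$, we have
\[
|\kappa|\le A,\qquad D\ge1/A,\qquad \ell\ge s_0\ge\pi/(2A).
\]
We extend all functions of $s$ to $\mathbb R$ by symmetry.

\medskip\noindent(a) We first show that
\begin{equation}\label{Mexp}
|w_\ttt|\le CA,\qquad M=\frac12+\frac38\kappa+o(A),\qquad\text{uniformly}.
\end{equation}
Let $\chi$ be a smooth cutoff which equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put $v=w-\chi(A\zeta)e^{-\zeta}$. Then $\p_\nn v=0$ and $|\Delta v-v|\le CA$. The maximum principle and the $W^{2,p}$ estimates give $\|v\|_{C^{1+a}}\le CA$. In particular $|w_\ttt|+|\kappa'|\le CA$.

Around any sequence of boundary points, $\kappa/A\to K$ and $v/A\to Z$ locally uniformly. The limits are bounded and satisfy
\[
-Z_{ss}-Z_{\zeta\zeta}+Z=K(s)e^{-\zeta}\ \text{ for }\zeta>0,\qquad Z_\zeta(s,0)=0 .
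\]
By \eqref{eq}, $K-\beta Z(\cdot,0)$ is constant. The map $K\mapsto Z(\cdot,0)$ is the Fourier multiplier $1/(q+q^2)$, where $q=\sqrt{1+\omega^2}$. This is strictly decreasing in $|\omega|$, so the spectrum of $K$ lies in a set of the form $\{0,\pm\omega_0\}$. Hence $K=c_0+c_1\cos(\omega_0s+c_2)$. Since $\ell\to\infty$, $K$ is monotone on a half-line, and is therefore constant. It follows that $Z=\frac12K(1+\zeta)e^{-\zeta}$ and $\int_0^\infty Ze^{-\zeta}\dif\zeta=\frac38K$. This proves \eqref{Mexp}.

\medskip\noindent(b) Next we pass to a long-wave limit. Let
\[
\epsilon=\frac1\beta-\frac12,\qquad\eta=\sqrt{A+|\epsilon|},\qquad k=\frac\kappa A,\qquad\bar k=\frac{8(M-\frac12)}{3A},\qquad P=\frac{8N}{3A\eta}.
\]
We use the variable $S=\eta(s-s_*)$, for any choice of $s_*\in[0,\ell]$. By \eqref{Mexp}, $\bar k=k+o(1)$, and \eqref{N} becomes
\[
P_S=\frac A{\eta^2}k^2-\frac{8\epsilon}{3\eta^2}k-\frac{8\delta}{3A\eta^2}+o(1).
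\]
The last coefficient is bounded, because $N'$ vanishes somewhere. Hence $P_S=Q(k)+o(1)$ uniformly, where
\[
Q(k)=a_2k^2-a_1k-a_0,\qquad a_2\ge0,\qquad a_2+\tfrac38|a_1|=1 .
\]
In \eqref{M}, the second term is $O(A^2)$. The integral of the third over $[0,\ell]$ is $O(e^{-1/A})$. Since $A/\eta\to0$ and $\eta\ell\to\infty$, we get
\[
\bar k(S_2)-\bar k(S_1)=-\int_{S_1}^{S_2}P\dif S+o(1)
\]
uniformly on intervals of bounded length. Thus $P$ is uniformly bounded, and $k$ converges locally uniformly to a bounded solution of
\begin{equation}\label{kdv}
K_{SS}=-Q(K).
\end{equation}
By the phase portrait, a bounded nonconstant solution of \eqref{kdv} is either periodic or homoclinic. In the second case $Q$ has two simple roots, and $K$ increases from the smaller root to a maximum and then decreases back to that root.

\medskip\noindent(c) Let $k_-=\lim\kappa(\ell)/A\le0$. Take any $m\in(k_-,k_-+1)$ with $Q(m)\ne0$, and choose $s_*$ with $\kappa(s_*)=mA$. The limit $K$ is then nonconstant. If $\eta s_*\to\infty$, it would be nonincreasing on $(-\infty,0]$, which is impossible by (b). Hence
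\begin{equation}\label{tail}
\kappa\le mA\quad\text{on }[C_m/\eta,\ell].
\end{equation}
Now take $s_*=0$. The limit is nonincreasing on $[0,\infty)$, with $K(0)=k_-+1$, and $K(\infty)=k_-$ by \eqref{tail}. It is nonnegative because $\eta s_0\to\infty$. So $k_-=0$ is the smaller of two simple roots of $Q$, and $a_1,a_2>0$. Therefore $\epsilon/A$ has a finite positive limit. In particular, $\eta$ is comparable to $\sqrt A$, and $N=O(A^{3/2})$.

By \eqref{bounds}, $1+\delta+\kappa(\ell)/\beta\ge1+\kappa(\ell)/2$. Hence $\delta\ge-\epsilon\kappa(\ell)\ge0$. Fix $m>0$ small and let $s_1=C_m/\eta$. On $[s_1,s_0]$ we have $0\le\kappa\le mA$, so $M-1/\beta\le-\epsilon/2$ by \eqref{Mexp}. Thus \eqref{N} gives
\[
N'\le-\frac\epsilon2\kappa+E\quad\text{on }[s_1,s_0].
\]
We have $\phi(s_1)\le As_1\to0$. Let $s_2\in(s_1,s_0)$ satisfy $\phi(s_2)=\pi/4$. On $[0,s_2]$ we have $D\ge\max(1/A,s/\sqrt2)$. Integrating from $s_1$ to $s_2$, we obtain
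\[
\frac\epsilon2\Big(\frac\pi4-o(1)\Big)\le N(s_1)+Ce^{-1/(4A)}=O(A^{3/2}).
\]
This contradicts $\epsilon\ge cA$, and proves the claim.

\subsection{The limit of $\beta$ is less than two}\label{s52}
Take the limit at the tip; in this subsection all symbols refer to that limit. By Lemma \ref{valley} and Section \ref{s51}, it is a convex unbounded domain with $\delta=0$ and $\kappa(0)>0$. By \eqref{kdecay}, $\kappa\to0$ and hence $w(s)\to1$ as $s\to\infty$. We have
\begin{equation}\label{yinf}
y(s)\to\infty\quad\text{and}\quad D(s)\to\infty\qquad\text{as }s\to\infty .
\end{equation}
Indeed, if $y$ were bounded, the translates of the domain would converge to a strip, and $w(s)$ would tend to $\coth h>1$. Thus $N(\infty)=0$ by \eqref{flat}, and \eqref{N} gives
\[
\frac1\beta\int_0^\infty\kappa\dif s=\int_0^\infty(\kappa M+E)\dif s .
\]
By \eqref{bounds}, $w\ge e^{-\zeta}$, with strict inequality near the tip. Hence
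\[
\frac1\beta\int_0^\infty\kappa\dif s>\int_0^\infty\Big[\frac\kappa2(1-e^{-2D})+(1-\kappa D)e^{-2D}\Big]\dif s .
\]
Integrating by parts, and using \eqref{D} and $\phi\cot\phi\le1$, we find
\[
\frac12\int_0^\infty\kappa e^{-2D}\dif s=\int_0^\infty\phi\cot\phi\,(1-\kappa D)e^{-2D}\dif s\le\int_0^\infty(1-\kappa D)e^{-2D}\dif s .
\]
Since $0<\int_0^\infty\kappa\le\pi/2$, we conclude that $\beta_\infty\triangleq\lim\beta<2$.

\subsection{A weighted maximum argument}
We return to the sequence. The modified Bessel function $K_0$ satisfies $\int_{\mathbb R}K_0(|S|)\dif S=\int_{\mathbb R}S^2K_0(|S|)\dif S=\pi$. Since $\beta_\infty<2$, we can fix $\lambda\in(0,1/4)$ such that
\begin{equation}\label{lam}
\frac{\beta_\infty}{2\pi}\int_{\mathbb R}S^2e^{\lambda|S|}K_0(|S|)\dif S<1 .
\end{equation}
Let $s_1$ maximize $g(s)e^{-\lambda|s-s_0|}$ over $[0,\ell]$, and put $\tau=g(s_1)>0$. The function $\Theta=\pi/2-\phi$ satisfies $\Theta''=\beta g$, and $\Theta(s_0)=\Theta'(s_0)=0$ by \eqref{touch}. Integrating from $s_0$, we obtain
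\begin{equation}\label{weight}
|g|\le\tau e^{\lambda|s-s_1|},\qquad|\Theta|+|\Theta'|\le C\tau e^{\lambda(|s-s_0|-|s_1-s_0|)}\le C\tau e^{\lambda|s-s_1|}
\end{equation}
on $[0,\ell]$. If $n=2$, these bounds hold on $[0,2\ell]$, by reflection about $s_0=\ell$.

Suppose first that $s_1$ is bounded. Then $\cos\phi\le\Theta\le Ce^{-\lambda s}$ on $[0,s_0]$, so $y(s_0)\le C$. Also $s_0\to\infty$; otherwise the limit at the tip would have $\phi\equiv\pi/2$ beyond a finite point, contrary to \eqref{yinf}. But then $y\le C$ in that limit, which again contradicts \eqref{yinf}.

Hence we may assume that $s_1\to\infty$. On bounded intervals around $s_1$, we then have $\kappa\to0$ by \eqref{kdecay} and Lemma \ref{valley}, and $D\to\infty$ by \eqref{D} and \eqref{yinf}. By \eqref{unif}, $g\to0$ there with all derivatives, so $\tau\to0$ and $\Theta\to0$. If $n\ge3$, then $\Theta(\ell)\ge\pi/6$, and \eqref{weight} gives
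\begin{equation}\label{far}
1/\tau\le Ce^{\lambda(\ell-s_1)} .
\end{equation}
In particular $\ell-s_1\to\infty$ in that case.

Let $u=w_x/\tau\ge0$ and
\[
\varpi(x,y)=\cosh\big(\lambda(x-x(s_1))\big)\cosh\big(\lambda(y-y(s_1))\big).
\]
We claim that $u\le C\varpi$ in $\Sigma$. Since $x(s)$ and $y(s)$ are monotone, $e^{\lambda|s-s_1|}\le4\varpi$ on $\Gamma$. As $w_x=\sin\Theta+g\cos\Theta$ there, the bound holds on $\Gamma$ by \eqref{weight}. On $T_\alpha$ we have $u=0$ if $n=2$. If $n\ge3$, then $\zeta=|z-\gamma(\ell)|$ on $T_\alpha$, and \eqref{unif} and \eqref{far} give
\[
u(z)\le C\varpi(\gamma(\ell))e^{-\zeta/2}\le C\varpi(z).
\]
On $T_0$ we have $u_y=0$ and $\varpi_y<0$. Finally, $\Delta\varpi=2\lambda^2\varpi<\varpi$. The claim follows from the maximum principle. If $n=2$, the bound $|u|\le C\varpi$ extends across $T_\alpha$, since $u$ is odd in $x$.

Now take the limit at $\gamma(s_1)$, with $S=s-s_1$. By \eqref{killing},
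\[
\p_\nn u=\big[(w-\kappa)\sin\Theta+(g\sin\Theta)'\big]/\tau .
\]
The functions $\Theta/\tau$ are locally bounded in $C^2$, and converge to some $V$. So $\p_\nn u$ is locally bounded in $C^1$ and also converges to $V$. By the Schauder estimates, $u$ converges locally in $C^1$, up to the boundary, to a solution $U$ of
\[
\Delta U=U\ \text{ for }\zeta>0,\qquad -U_\zeta(S,0)=V(S),\qquad|U|\le Ce^{\lambda(|S|+\zeta)} .
\]
It follows that $g/\tau\to G\triangleq U(\cdot,0)-V$ locally uniformly. By \eqref{weight},
\[
V''=\beta_\infty G,\qquad G(0)=1,\qquad|G(S)|\le e^{\lambda|S|}.
\]
Since $\sqrt2\lambda<1$, the Neumann problem has only one solution with this growth, by even reflection and the mean value formula. Thus $U$ is the single layer potential of $V$, and
\[
1=U(0,0)-V(0)=\frac1\pi\int_{\mathbb R}K_0(|S|)\big[V(S)-V(0)-V'(0)S\big]\dif S .
\]
The bracket is at most $\frac12\beta_\infty S^2e^{\lambda|S|}$. This contradicts \eqref{lam}, and completes the proof of Theorem \ref{noneck}.\qed

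\section{Proofs of the main theorems}
\subsection{Global continuation}
\begin{proof}[Proof of Theorem \ref{main1}]
Let $X^{j+a}$ be the space of even $2\alpha$-periodic $C^{j+a}$ functions. Put
\[
X=\{f\in X^{2+a}:f(\alpha)=0\},\qquad Y=X^a/\mathbb R .
\]
For $f\in X$, let $\kappa_f$ and $w_f$ be the curvature and the boundary value of $w$ for the domain $\{r<R_Se^{f(\theta)}\}$. Define
\[
\mathcal F:\mathbb R\times X\to Y,\qquad\mathcal F(\beta,f)=\kappa_f-\beta w_f\ \text{ modulo constants}.
\]
The zeros of $\mathcal F$ are the solutions of \eqref{eq}, the constant being $-\mu$. Clearly $\mathcal F(\beta,0)=0$.

\medskip\noindent(a) We verify the assumptions of Theorem \ref{BT} in the Appendix. After a pull-back to a fixed domain, \eqref{w} is an invertible linear problem whose coefficients are analytic in $f$. So $f\mapsto w_f$ is analytic into $X^{2+a}$, and $\mathcal F$ is analytic. The derivative $\mathcal F_f$ is a regular second-order ordinary differential operator plus a compact one. It is Fredholm of index zero, since we have removed one dimension from both spaces. On a bounded set of zeros, $\kappa_f=\beta w_f-\mu$ is bounded in $C^{2+a}$, so $f$ is bounded in $C^{3+a}$. This gives the compactness.

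Separation of variables shows that, for $j=n,2n,\dots$,
\[
\mathcal F_f(\beta,0)\big[\cos(j\theta)-\cos(j\alpha)\big]=R_S\Big[\frac{j^2-1}{R_S^2}-\beta\Big(1-\frac{\nu_1}{\nu_j}\Big)\Big]\cos(j\theta).
\]
By \eqref{bif}, the kernel is nontrivial exactly at the distinct values $\beta_n,\beta_{2n},\dots$. At each of them it is one-dimensional, and transversality holds because $\nu_j>\nu_1$. If $\beta$ is constant along the local curve, we use $\beta+f(0)$ as the parameter; this does not change the linearization at $f=0$.

We obtain a curve $(\beta(t),f(t))$, $t\ge0$, which leaves $(\beta_n,0)$ in the direction $1+\cos(n\theta)$. By \eqref{eq}, $\kappa$ depends continuously on $t$ in $C^2$. On the local curve at $\beta_j$, with amplitude $\varepsilon$, we have
\begin{equation}\label{local}
\frac{\dif\kappa}{\dif\theta}=-\varepsilon\,\frac{j(j^2-1)}{R_S}\sin(j\theta)+O(\varepsilon^2)\quad\text{in }C^1 .
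\end{equation}
For small $t>0$, the domain is thus convex with $\kappa'\le0$. It is monotone by Lemma \ref{grad}.

\medskip\noindent(b) We show that the solution is monotone for all $t>0$. At a monotone solution, \eqref{strict} and the conclusions of Theorem \ref{noneck} hold. These conditions persist for nearby $t$, and by Lemma \ref{grad} they imply \eqref{mono}. So monotonicity is an open property of $t$.

Suppose that it first fails at $t_*>0$. The inequalities \eqref{mono} and $\beta\ge1/2$ pass to the limit. Hence the domain at $t_*$ is a disk, and $f(t_*)=0$. By the implicit function theorem, $\beta(t_*)=\beta_j$ for a multiple $j$ of $n$. By the Crandall--Rabinowitz theorem, the solutions with $t$ slightly less than $t_*$ lie on the local curve at $\beta_j$. Since they are monotone, \eqref{local} forces $j=n$ and $\varepsilon>0$.

Each such solution therefore coincides with the solution at some $t'>0$, where $t'\to0$ as $t\to t_*$. By Theorem \ref{BT}(i), $\mathcal F_f$ is injective there when $t'$ is small. By Theorem \ref{BT}(iii), the curve has a period $T$ and $t-t'\in T\mathbb Z$. This is impossible, since $t-t'<t_*$ and $t-t'\to t_*$.

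\medskip\noindent(c) Statement (2) now follows from Lemma \ref{nodal}, Theorem \ref{noneck} and \eqref{star}. Indeed, $\kappa'<0$ implies $\kappa D<1$ on $(0,\ell)$, and hence $\xi>0$ there. Statement (3) follows from Lemma \ref{comp} and \eqref{unif} with $h_1=1$.

The curve never returns to $f=0$, so it is not periodic. By Theorem \ref{BT}(ii), $\|f(t)\|_X\to\infty$. Suppose that $R_t(0)=\max R_t$ were bounded along a sequence $t\to\infty$. Since $\gamma\cdot\nn=R^2/\sqrt{R^2+R_\theta^2}$, \eqref{star} would bound $R_\theta$. Then \eqref{unif} would bound $f$ in $C^3$, a contradiction. This proves (4).
\end{proof}

\subsection{The long finger limit}
\begin{proof}[Proof of Theorem \ref{main2}]
The bounds \eqref{unif} hold and $\ell_j\to\infty$. We pass to a subsequence along which the parameters converge, together with the domains and their translates to the tip.

Let $s_j\to\infty$ and $\ell_j-s_j\to\infty$. By \eqref{kdecay}, the boundary near $\gamma_j(s_j)$ converges to a line. The line lies in $\{0\le y\le H\}$, so it is horizontal. Its height $h$ is a limit of $D\sin\phi$, so $0<h\le H$. The limit domain is thus the strip $\{|y|<h\}$, and \eqref{eq} gives $\mu=\beta\coth h$. This determines $h$ independently of $s_j$, and \eqref{width} follows.

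By \eqref{width}, the ends of the two limit domains are asymptotic to strips of width $2h$. The limit at the tip is convex, by \eqref{kdecay}. If $n=2$, then $\kappa\ge0$, and \eqref{kdecay} shows that the limit at the valley is the strip of half-width $R_S$.

It remains to bound $\beta$ and $h$. On the semi-infinite finger, apply Green's identity to $w$ and $\cosh y$ in the region $\{x>x(s),\ y>0\}$. As $s\to\infty$, $w_x\to0$ on the vertical cross-section. Using $w=\coth h+\kappa/\beta$ and integrating by parts, we obtain
\[
\int_0^\infty\big(\cosh y-\coth h\sinh y\sin\phi\big)\dif s
=\frac1\beta\int_0^\infty\kappa\sin\phi\sinh y\dif s
=\frac1\beta\int_0^\infty\cosh y\cos^2\phi\dif s .
\]
The last integral is finite, since $\int_0^\infty\cos\phi\dif s=h$. As $y\le h$, the first integrand is at least $(1-\sin\phi)\cosh y$. This in turn is at least $\frac12\cos^2\phi\cosh y$, with strict inequality near the tip. Hence $\beta<2$.

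Lemma \ref{kbd} now gives $\kappa_j(0)\le K(2)$ for large $j$. Therefore $h\ge\lim D_j(0)\ge1/K(2)\triangleq H_1$.
\end{proof}

\section{Conclusion}
We have shown that the symmetry-breaking bifurcations of the modified Hele-Shaw problem lead to steady states with any number $n\ge2$ of arbitrarily long fingers, and we have identified the limiting shapes. The threshold $H_0$ comes from a compactness argument, and we do not have a numerical value for it. Below the threshold the global curve still exists, but we have not described it after it leaves the monotone class. In particular, the patterns computed in \cite{ZHH}, which have $\mu=20$ and $\beta\approx9.4$, are neither confirmed nor excluded here. Theorem \ref{main2} shows that, at a fixed inradius, sufficiently long monotone fingers require $\beta<2$. The stability of the fingers remains open.

\section{Appendix}
\begin{thm}[{Analytic global bifurcation, \cite[Theorem 9.1.1]{BT}}]\label{BT}
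Let $X,Y$ be real Banach spaces, and let $F:\mathbb R\times X\to Y$ be real analytic with $F(\lambda,0)=0$ for all $\lambda$. Assume that
\begin{itemize}
\item[(1)] $F_x$ is Fredholm of index zero at every zero of $F$, and bounded closed sets of zeros are compact;
\item[(2)] $\operatorname{Ker}F_x(\lambda_0,0)$ is spanned by a vector $x_0\neq0$, and $F_{\lambda x}(\lambda_0,0)x_0\notin\operatorname{Im}F_x(\lambda_0,0)$.
\end{itemize}
By the Crandall--Rabinowitz theorem \cite{CR}, the zeros near $(\lambda_0,0)$ with $x\ne0$ lie on an analytic curve $(\lambda(\varepsilon),\varepsilon x_0+O(\varepsilon^2))$. If $\lambda(\varepsilon)$ is not constant, the part $\varepsilon\ge0$ of this curve extends to a continuous curve of zeros $(\lambda(t),x(t))$, $t\ge0$, such that
\begin{itemize}
\item[(i)] the values of $t$ at which $F_x$ is not injective have no accumulation point;
\item[(ii)] either $|\lambda(t)|+\|x(t)\|\to\infty$ as $t\to\infty$, or the curve is periodic, with some least period $T>0$;
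\item[(iii)] if $t_1\ne t_2$ give the same point, and $F_x$ is injective there, then the curve is periodic and $t_1-t_2\in T\mathbb Z$.
\end{itemize}
\end{thm}

\begin{lem}[{Serrin's corner lemma, \cite{S}, \cite[Lemma S]{GNN}}]\label{serrin}
Let the boundary of a planar domain $O$ consist, near $z_0$, of two smooth arcs meeting at an interior angle $\pi/2$. If $u\in C^2(\overline O)$ satisfies $\Delta u=u$ and $u>0$ in $O$, and $u(z_0)=0$, then the first and second derivatives of $u$ cannot all vanish at $z_0$.
\end{lem}

\end{document}
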